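\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Optimal-order density bounds for powered $k$th extremes\\
of dependent normal samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract.}~~Let $M_{n,k}$ be the $k$th largest coordinate of a centered normal
vector in $\R^n$ with an arbitrary covariance matrix. For every power index $t>0$, the
density of $(M_{n,k})_+^t$ at $y>0$ is shown to be at most $20\sqrt k\log(en/k)/(ty)$.
Independent samples attain this order whenever $k\le n/4$. In the same range of $k$, for
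standard normal margins and arbitrary correlations, the largest possible height of the
density of $M_{n,k}$ is $k+\sqrt{k\log(en/k)}$, up to a factor $O(\log 2k)$. The earlier
upper bound for this height was of order $k\sqrt{\log n}$.

{\bf Keywords.}~~Anti-concentration; dependent normal samples; order statistics; powered
extremes.

{\bf MSC:}~~Primary 60G15; 60E15; secondary 60G70; 62G30
\end{quote}

\section{Introduction}\label{sec1}

Let $X=(X_1,\ldots,X_n)$ be a normal random vector, and let
$M_{n,1}\ge\cdots\ge M_{n,n}$ be its ordered coordinates. Suppose for the moment that the
$X_i$ are independent and standard, and let $b_n>0$ solve $2\pi b_n^2e^{b_n^2}=n^2$. For
fixed $k\ge1$ and $t>0$, the normalized powered extreme
$(|M_{n,k}|^t-b_n^t)/(tb_n^{t-2})$ converges in distribution to the law with density
\begin{equation}\label{limit}
\frac{\exp(-kx-e^{-x})}{(k-1)!},\qquad x\in\R .
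\end{equation}
The maximum of \eqref{limit} is asymptotic to $\sqrt{k/(2\pi)}$ as $k\to\infty$. Hall
(1980) found the rate of convergence. Zhou and Ling (2016) expanded the distribution and
the density to higher order for $k=1$, and proposed the study of powered $k$th extremes.
Expansions for powered order statistics of independent samples were given by Lu and Peng
(2019).

Under arbitrary dependence there need be no limit law. One can still ask whether the
density of a powered $k$th extreme can be much higher than it is under independence. For
the maximum, the answer is known to be negative. Nazarov's inequality bounds the density
of $M_{n,1}$ by $\sqrt{2\log n}+2$ when the variances are at least one; see Nazarov
(2003), Klivans et al.\ (2008) and Chernozhukov et al.\ (2017). For centered vectors,
Vijaykumar (2026) obtained a bound of order $(\log n)/u$ at the point $u>0$, with no
condition on the variances.

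These results use the convexity of the event $\{M_{n,1}\le u\}$, which is lost for
$k\ge2$. For standard normal margins, Kozbur (2021) bounded the density of $M_{n,k}$ by
\begin{equation}\label{kozbur}
2k\Big(1+\E\max_{i\le n}|X_i|\Big).
\end{equation}
The worst case of \eqref{kozbur} has order $k\sqrt{\log n}$, and to our knowledge this is
the best bound available for arbitrary correlations. Giessing (2023) gives estimates in
terms of the variance of $M_{n,k}$, which then has to be bounded from below. Shen (2027)
treats the gap $M_{n,1}-M_{n,k}$.

Our purpose is to decide between the factor $k$ in \eqref{kozbur} and the factor $\sqrt k$
suggested by \eqref{limit}. The question also matters in multiple testing. The probability
of $k$ or more false rejections (Lehmann and Romano (2005)) is a tail probability of a
$k$th extreme, so the density measures its sensitivity to the critical value.

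We prove that on the multiplicative scale, where all power indices are equivalent, the
independent case gives the correct order for centered vectors, simultaneously for all
$k\le n/4$. On the additive scale, with standard normal margins, the same holds at levels
$u\ge1$ up to a factor $\log 2k$, while near the origin the density can have order $k$.
The main tool is an injective change of variables, defined by a quadratic program, whose
Jacobian is explicit however strongly the coordinates are correlated.

The results are stated in Section \ref{sec2} and proved in Section \ref{sec3}.

\section{Main Results}\label{sec2}

Throughout, $1\le k\le n$, $x_+=\max(x,0)$ and
\[
\ell=\log(en/k)\ge1 .
\]
The letters $c$ and $C$ denote positive absolute constants, which may change from line to
line. We write $f_{n,k}$ for the density of $M_{n,k}$. Covariance matrices may be
singular, and each upper bound below includes the assertion that the law has a density on
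the range concerned.

\begin{theorem}\label{th1}
Let $X$ be a centered normal vector in $\R^n$ with any covariance matrix. Then
\[
u f_{n,k}(u)\le 20\sqrt k\,\ell,\qquad u>0 .
\]
Equivalently, for every $t>0$ and $0<y_1<y_2$,
\[
\P\big(y_1<(M_{n,k})_+^t\le y_2\big)\le\frac{20\sqrt k\,\ell}{t}\,\log\frac{y_2}{y_1}.
\]
\end{theorem}

\begin{remark}
(1) Whatever the covariances, the density of $((M_{n,k})_+^t-b_n^t)/(tb_n^{t-2})$ at
$x>-b_n^2/t$ is at most $20\sqrt k\,\ell/(b_n^2+tx)$. For fixed $k,t,x$ this bound tends
to $10\sqrt k$, which is within an absolute factor of the maximum of \eqref{limit}.

(2) Applied to $(X,-X)$, the theorem covers the $k$th largest $M^*_{n,k}$ of
$|X_1|,\ldots,|X_n|$, with $2n$ in place of $n$. A density bounded by $D$ has variance at
least $1/(12D^2)$. Hence, if all $X_i$ have positive variance,
\[
\operatorname{Var}\big(\log M^*_{n,k}\big)\ge\frac{1}{4800\,k\log^2(2en/k)} .
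\]
\end{remark}

Theorem \ref{th1} gives $f_{n,k}(u)\le20\sqrt{k\ell}$ for $u\ge\sqrt\ell$. The next
result deals with lower levels, which strong dependence can make typical.

\begin{theorem}\label{th2}
Let $X$ be a normal vector with standard normal margins and any correlation matrix. Then
\[
f_{n,k}(u)\le
\begin{cases}
2ek, & u\le1,\\
C\sqrt{k\ell}\,\log 2k, & u\ge1 .
\end{cases}
\]
\end{theorem}

The method also applies to vectors that are not centered.

\begin{theorem}\label{th3}
Let $X$ be a normal vector with any mean and with covariance matrix $\Sigma$.

\noindent(1) If $\lambda^\top\Sigma\lambda\ge\kappa|\lambda|^2$ for some $\kappa>0$ and
all $\lambda\in[0,\infty)^n$, then $f_{n,k}\le10\sqrt{k\ell/\kappa}$ on $\R$.

\noindent(2) If all variances are at least one, then
$f_{n,k}\le 3k+15k^{3/4}\sqrt\ell$ on $\R$.
\end{theorem}

When all covariances are nonnegative, the condition in (1) holds with $\kappa$ equal to
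the smallest variance, provided this is positive. Our last result gives the lower bounds.

\begin{theorem}\label{th4}
Let $k\le n/4$.

\noindent(1) For independent standard normal variables there is $u>0$ such that
$uf_{n,k}(u)\ge c\sqrt k\,\ell$ and $f_{n,k}(u)\ge c\sqrt{k\ell}$.

\noindent(2) There is a normal vector with standard normal margins for which
$\|f_{n,k}\|_\infty\ge ck$.
\end{theorem}

\begin{remark}
(1) For $k\le n/4$, Theorems \ref{th1} and \ref{th3}(1) are therefore optimal up to their
numerical constants. In the same range, the supremum $D_{n,k}$ of $\|f_{n,k}\|_\infty$
over all normal vectors with standard margins satisfies
\[
c\big(k+\sqrt{k\ell}\big)\le D_{n,k}\le C\big(k+\sqrt{k\ell}\,\log 2k\big).
\]

(2) We do not know whether the factor $\log 2k$ can be removed. Theorem \ref{th3}(2) has
the optimal order when $\ell^2\le k\le n/4$, but in general it exceeds our lower bound by
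a factor of order up to $k^{1/4}$. Also, our bounds depend on $n$, so \eqref{kozbur} can
be smaller for a particular vector with a small expected maximum.
\end{remark}

\section{Proofs}\label{sec3}

We need six lemmas. The first three yield Theorems \ref{th1} and \ref{th3}(1). The fourth
converts surface area into volume, and the last two are used for Theorem \ref{th2}.

Let $Z$ be a standard normal vector in $\R^d$ with law $\gamma$ and density $\phi_d$. Let
$v_1,\ldots,v_n\in\R^d$ be linearly independent, and put $x_i(z)=\ip{v_i}{z}$. For
$S\subset\{1,\ldots,n\}$, denote by $P_S$ the orthogonal projection onto the span of
$\{v_i:i\in S\}$. For $r\in\R^n$ set
\[
B=\big\{z:\#\{i:x_i(z)>r_i\}<k\big\},\qquad F(r)=\gamma(B).
\]
Let $\Gamma_i$ be the set of $z$ such that $x_i(z)=r_i$, $x_j(z)\ne r_j$ for $j\neq i$,
and $x_j(z)>r_j$ for exactly $k-1$ indices $j$. Up to a set of codimension two,
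$\Gamma=\bigcup_i\Gamma_i$ is the boundary of $B$, and the outer normal on $\Gamma_i$ is
$v_i/|v_i|$. Let $\sigma$ be surface measure on $\Gamma$ multiplied by $\phi_d$. The
function $F$ is smooth, and
\begin{equation}\label{dF}
\partial_iF(r)=\sigma(\Gamma_i)/|v_i| .
\end{equation}
Inside an expectation, functions of $z$ are evaluated at $Z$, and $\E[g;B]$ means
$\E[g1_B]$.

The first lemma is a weighted union bound of a kind familiar in model selection; see
Birg\'e and Massart (2001).

\begin{lemma}\label{lem1}
There is a function $U\ge0$ with $\E e^U\le e^k$ such that
$|P_Sz|^2\le4\ell\,(|S|+U(z))$ for all $S$ and $z$.
\end{lemma}

\noindent\textbf{Proof.}~~Put
\[
U(z)=\log\sum_S (k/n)^{|S|}\,2^{-|S|/2}\exp\big(|P_Sz|^2/4\big).
\]
The empty set contributes $1$, so $U\ge0$. Since $\E\exp(|P_SZ|^2/4)=2^{|S|/2}$, we have
$\E e^U=(1+k/n)^n\le e^k$. Each term of the sum is at most $e^U$, which gives the
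inequality. \qed

\medskip
Fix $a\in\R^n$. For $z\in\R^d$, let $\xi(z)$ be the shortest vector satisfying
\begin{equation}\label{QP}
\ip{v_i}{\xi(z)}\ge a_i-(r_i-x_i(z))_+,\qquad i=1,\ldots,n .
\end{equation}
The constraints are feasible by linear independence. By the Karush--Kuhn--Tucker
conditions, $\xi$ is the unique feasible vector of the form $\sum_i\lambda_iv_i$ with
$\lambda_i\ge0$ and with equality in \eqref{QP} whenever $\lambda_i>0$. Define
\[
S(z)=\{i:\lambda_i>0\},\qquad J(z)=\#\{i\in S(z):x_i(z)\le r_i\},
\]
and, with $\theta=1/(3\sqrt k)$,
\[
Q=J-\ip{\xi}{z},\qquad Y=\theta Q-\frac{\theta^2}{2}\big(J+|\xi|^2\big).
\]

\begin{lemma}\label{lem2}
We have $\E e^Y\le1$. Moreover, for every Lipschitz function $\chi:\R^d\to[0,1]$,
\begin{equation}\label{flux}
\sum_{i=1}^n\frac{a_i}{|v_i|}\int_{\Gamma_i}\chi\,d\sigma
\le\E\big[\chi Q+\ip{\nabla\chi}{\xi};B\big].
\end{equation}
\end{lemma}

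\noindent\textbf{Proof.}~~For $b\in\R^n$, let $h(b)$ be the shortest vector with
$\ip{v_i}{h(b)}\ge b_i$ for all $i$. Let $(v_i^S)_{i\in S}$ be the basis dual to
$(v_i)_{i\in S}$ in their span. The set of $b$ for which $\sum_{i\in S}b_iv_i^S$ is
feasible and is a nonnegative combination of $(v_i)_{i\in S}$ is a closed polyhedral cone.
On this cone $h(b)=\sum_{i\in S}b_iv_i^S$. These finitely many cones cover $\R^n$. Hence
$h$ is Lipschitz, and so is $\xi$.

Fix $S$ and $I\subset S$. On the set where $S(z)=S$ and $\{i\in S:x_i(z)\le r_i\}=I$, the
map $\xi$ agrees with an affine map. Almost everywhere on this set,
\[
D\xi=\sum_{i\in I}v_i^Sv_i^\top .
\]
This matrix is idempotent and has rank $|I|=J$. Thus, almost everywhere,
\begin{equation}\label{jac}
\operatorname{div}\xi=J,\qquad \det(\mathrm{Id}+\theta D\xi)=(1+\theta)^J .
\end{equation}
On $\Gamma_i$ we have $\ip{v_i}{\xi}\ge a_i$. The divergence theorem for
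$\chi\,\xi\,\phi_d$ on $B$, which is a finite union of polyhedra, now gives \eqref{flux}.

Next we show that $T(z)=z+\theta\xi(z)$ is injective. Let $y=T(z)$ and
$d_i=\ip{v_i}{\xi(z)}$, so that $x_i(z)=x_i(y)-\theta d_i$. The left side of \eqref{QP}
minus the right side equals
\[
\max\big\{d_i-a_i,\ (1+\theta)d_i-(a_i-r_i+x_i(y))\big\}.
\]
This number is positive, zero or negative together with $d_i-b_i(y)$, where
\[
b_i(y)=\min\Big\{a_i,\ \frac{a_i-r_i+x_i(y)}{1+\theta}\Big\}.
\]
So $\xi(z)$ satisfies the Karush--Kuhn--Tucker conditions for the right-hand side $b(y)$.
Consequently $\xi(z)=h(b(y))$, and $z=y-\theta h(b(y))$ is determined by $y$.

The change of variables formula for injective Lipschitz maps and \eqref{jac} give
\[
\E\Big[(1+\theta)^J\exp\big(-\theta\ip{\xi}{Z}-\theta^2|\xi|^2/2\big)\Big]
=\gamma\big(T(\R^d)\big)\le1 .
\]
Since $\log(1+\theta)\ge\theta-\theta^2/2$, the integrand is at least $e^Y$. \qed

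\begin{lemma}\label{lem3}
Assume one of the following:

\noindent(i) $a_i=r_i/(8\ell)$ for all $i$;

\noindent(ii) $|\sum_i\lambda_iv_i|^2\ge\kappa|\lambda|^2$ for all
$\lambda\in[0,\infty)^n$, where $\kappa>0$, and $a_i=\frac14\sqrt{\kappa/\ell}$ for all
$i$.

\noindent Put $K=k+U$. Then, on $B$,
\begin{equation}\label{pointwise}
Q_+\le5\sqrt k\,Y_++\frac{3K}{10\sqrt k},\qquad \ell|\xi|^2\le Q_++K .
\end{equation}
Furthermore,
\begin{equation}\label{key}
\sum_{i=1}^na_i\,\partial_iF(r)\le\frac52\sqrt k .
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}~~Write $S=S(z)$. We first check that in both cases
\begin{equation}\label{norm}
|\xi|^2\le\frac{|S|+U}{16\ell}.
\end{equation}
In case (i), put $\varepsilon=1/(8\ell)$. Since
$\varepsilon r_i-(r_i-x_i)_+\le\varepsilon x_i$, and equality holds in \eqref{QP} for
$i\in S$,
\[
|\xi|^2=\sum_{i\in S}\lambda_i\ip{v_i}{\xi}\le\varepsilon\sum_{i\in S}\lambda_ix_i
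=\varepsilon\ip{\xi}{z}\le\varepsilon|\xi||P_Sz| .
\]
Lemma \ref{lem1} now gives \eqref{norm}. In case (ii),
\[
|\xi|^2\le a_1\sum_{i\in S}\lambda_i\le a_1\sqrt{|S|}\,|\lambda|
\le a_1\sqrt{|S|/\kappa}\,|\xi| ,
\]
and \eqref{norm} follows again.

On $B$ we have $|S|\le J+k$. By \eqref{norm} and Lemma \ref{lem1},
\[
\ip{\xi}{z}\le|\xi||P_Sz|\le\frac{|S|+U}{2}\le\frac{J+K}{2}.
\]
Hence $J\le2Q+K$, and \eqref{norm} gives $|\xi|^2\le(Q+K)/(8\ell)$. This proves the second
part of \eqref{pointwise}. It also gives $J+|\xi|^2\le(17Q+9K)/8$, so that
\[
Y\ge\theta\Big(1-\frac{17\theta}{16}\Big)Q-\frac{9\theta^2}{16}K .
\]
As $1-17\theta/16\ge31/48$, we obtain
\[
Q_+\le\frac{48}{31}\Big(3\sqrt k\,Y_++\frac{3K}{16\sqrt k}\Big),
\]
which implies the first part of \eqref{pointwise}.

Finally, $\E Y_+\le\E e^{Y-1}\le1/e$, and $\E K\le2k$ by Jensen's inequality. Therefore
$\E[Q;B]\le(5/e+3/5)\sqrt k\le\frac52\sqrt k$. Now \eqref{key} follows from \eqref{dF} and
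from \eqref{flux} with $\chi=1$. \qed

\medskip
The next lemma combines the normal rays of Nazarov (2003) with the random sampling of
Clarkson and Shor (1989). Put $\rho_i=r_i/|v_i|$.

\begin{lemma}\label{lem4}
For every Borel function $g\ge0$,
\[
\sum_{i=1}^n\int_{\Gamma_i}\int_0^\infty g\Big(z+y\frac{v_i}{|v_i|}\Big)
e^{-\rho_iy-y^2/2}\,dy\,\sigma(dz)\le ek\,\E g(Z).
\]
\end{lemma}

\noindent\textbf{Proof.}~~Select each index independently with probability $1/k$, and
consider the polyhedron $\{z:x_i(z)\le r_i\text{ for all selected }i\}$. The outer normal
rays issuing from the relative interiors of its facets are disjoint, because the origin of
a ray is the point of the polyhedron nearest to any point on that ray. So the integral of
$g\phi_d$ over these rays is at most $\E g(Z)$. Along a ray from the $i$th facet,
$\phi_d(z+yv_i/|v_i|)=\phi_d(z)e^{-\rho_iy-y^2/2}$. A point of $\Gamma_i$ lies in the
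relative interior of that facet with probability $k^{-1}(1-1/k)^{k-1}\ge1/(ek)$. Averaging
over the selection completes the proof. \qed

\medskip
We record three consequences. The Mills ratio
$R(\rho)=\int_0^\infty e^{-\rho y-y^2/2}dy$ is decreasing, and it satisfies
\begin{equation}\label{mills}
R(\rho)\ge\frac1{1+\rho}\quad(\rho\ge0),\qquad R(\rho)\ge1+|\rho|\quad(\rho\le0).
\end{equation}
Taking $g=1$ in Lemma \ref{lem4} gives
\begin{equation}\label{crude}
\sum_{i=1}^nR(\rho_i)\,\sigma(\Gamma_i)\le ek .
\end{equation}
If all $v_i$ are unit vectors and $X_i=x_i(Z)$, then \eqref{crude} gives a bound of the
same type as \eqref{kozbur}:
\begin{equation}\label{linear}
f_{n,k}(u)\le ek(1+u_+).
\end{equation}
In this case we also have, for $k\le n/2$, $u_1<u_2$ and $u_2\ge0$,
\begin{equation}\label{gap}
\P\big(M_{n,k}\le u_2,\ M_{n,2k}>u_1\big)\le4e(1+u_2)(u_2-u_1).
\end{equation}
To see this, select each index independently with probability $1-2^{-1/k}$. Given an
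outcome of $X$ in the event in \eqref{gap}, the largest selected coordinate lies in
$(u_1,u_2]$ with probability at least $1/2-1/4$. Given any nonempty selection, this
largest coordinate has density at most $e(1+u_2)$ on $(u_1,u_2]$, by \eqref{linear} with
$k=1$. This proves \eqref{gap}.

In the next two lemmas we assume that
\begin{equation}\label{standing}
|v_i|=1,\quad r_i=u\quad(1\le i\le n),\qquad 2\le k\le n/2,\qquad
\max\{1,\sqrt\ell/k\}\le u\le\sqrt\ell .
\end{equation}
Let $M(z)$ and $G(z)$ be the $k$th and the $2k$th largest of the numbers $x_i(z)$. Both
functions are $1$-Lipschitz, $B=\{M\le u\}$, and $M=u$ on $\Gamma$. We split $\Gamma$
according to the size of $u-G$.

\begin{lemma}\label{lem5}
Under \eqref{standing},
$\sigma\{z\in\Gamma:u-G(z)\le\ell^{-1/2}\}\le C\sqrt{k\ell}\,\log k$.
\end{lemma}

\noindent\textbf{Proof.}~~Put $\delta=\ell^{-1/2}$ and $B_0=B\cap\{G>u-2\delta\}$. By
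\eqref{gap}, $\gamma(B_0)\le q:=16eu\delta$, and $q\ge1/k$ by \eqref{standing}. Take
$a_i=u/(8\ell)$ and $\chi=\min\{1,(G-u+2\delta)_+/\delta\}$ in \eqref{flux}. Almost
everywhere on $B$ we have $\chi\le1_{B_0}$ and $|\nabla\chi|\le\sqrt\ell\,1_{B_0}$. By
\eqref{pointwise}, $\sqrt\ell|\xi|\le\sqrt k+(Q_++K)/\sqrt k$ on $B$. Hence
\[
\frac{u}{8\ell}\,\sigma\{u-G\le\delta\}\le\E\big[Q_++\sqrt\ell|\xi|;B_0\big]
\le C\sqrt k\;\E\big[1+Y_++U/k;B_0\big].
\]
Now $Y_+\le\log k+e^Y/k$ and $U\le2k+e^{U-2k}$. By Lemmas \ref{lem1} and \ref{lem2}, the
last expectation is at most $C(q\log k+1/k)\le Cq\log k$. Substituting the value of $q$
gives the claim. \qed

\begin{lemma}\label{lem6}
Assume \eqref{standing} and $0<\delta\le1/u$. Let
\[
\Gamma^\delta=
\begin{cases}
\{z\in\Gamma:\delta<u-G(z)\le2\delta\}, & \delta\le1/(2u),\\
\{z\in\Gamma:\delta<u-G(z)\}, & \delta>1/(2u).
\end{cases}
\]
Then $\sigma(\Gamma^\delta)\le C\delta^{-1}\sqrt k\,\log k$.
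\end{lemma}

\noindent\textbf{Proof.}~~Set
\[
A=5\sqrt{\log k},\quad p=e^{-A^2/2},\quad \eta=\frac{\delta}{20},\quad s=\frac\eta A,\quad
\beta=\sqrt{1-s^2},\quad H=\frac{\sqrt{2k}+2A}{s}.
\]
Then $p\le k^{-12}$, $s\le\eta/4$, $us\le1/80$, $(1-\beta)u\le s$ and
$H+1\le C\sqrt k/s$. Let $W$ be an independent copy of $Z$, and put
\[
Z'=\beta Z+sW,\qquad W'=sZ-\beta W .
\]
The vectors $Z'$ and $W'$ are independent and standard normal, and $Z=\beta Z'+sW'$.

Let $g$ be $1$-Lipschitz. Integrating its gradient along the rotation from $Z$ to $Z'$ and
using Jensen's inequality gives
$\E\exp\{\lambda(g(Z')-g(Z))\}\le\exp(\lambda^2\alpha^2/2)$ for $\lambda\in\R$, where
$\alpha=\arcsin s\le2s$. This is the Maurey--Pisier argument; see Pisier (1986). Thus
\begin{equation}\label{MP}
\P\big(|g(Z')-g(Z)|>2\eta\big)\le2p .
\end{equation}
For $b\in\R$, let $\Pi_b(z)=P_{I_b(z)}z$, where $I_b(z)=\{i:x_i(z)>b\}$.

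\underline{Step 1: a bound for projections.} We show that
\begin{equation}\label{Omega}
\gamma(\Omega)\le(2k+4)p,\qquad\text{where }
\Omega=\{z:G(z)\le u-10\eta,\ |\Pi_{u-3\eta}(z)|>H\}.
\end{equation}
Suppose $Z\in\Omega$. Put $I=I_{u-3\eta}(Z)$, $\nu=P_IZ/|P_IZ|$ and
$I'=\{i:x_i(Z')>G(Z')\}$. Both $I$ and $I'$ have fewer than $2k$ elements. Consider the
conditions
\[
\min_{i\in I}x_i(W)\ge-A,\quad \ip{\nu}{W}\le A,\quad G(Z')\le G(Z)+2\eta,\quad
|P_{I'}W'|\le\sqrt{2k}+A .
\]
The probability that $Z\in\Omega$ and one of them fails is at most $2kp+p+2p+p$. Here we
condition on $Z$ for the first two conditions, use \eqref{MP} for the third, and use
Gaussian concentration given $Z'$ for the fourth.

If all four conditions hold, then for $i\in I$
\[
x_i(Z')\ge\beta(u-3\eta)-\eta>u-5\eta>G(Z').
\]
So $I\subset I'$, and therefore
\[
|P_{I'}W'|\ge\ip{\nu}{W'}=s|P_IZ|-\beta\ip{\nu}{W}>sH-A=\sqrt{2k}+A .
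\]
This contradicts the fourth condition, and \eqref{Omega} follows.

\underline{Step 2: passage to the surface.} Define
\[
\mathcal G=\{z':M(z')\le u+\delta,\ G(z')>u-3\delta,\ |\Pi_{u-2\eta}(z')|\le H+1\},
\]
where the middle condition is omitted if $\delta>1/(2u)$. We have
$\gamma(\mathcal G)\le Cu\delta$, by \eqref{gap} if $\delta\le1/(2u)$ and trivially
otherwise. Let $\omega=\sigma\otimes\gamma$ be the product measure on pairs
$(z,w)\in\Gamma\times\R^d$, and write $z'=\beta z+sw$. We claim that
\begin{equation}\label{bad}
\omega\{z\in\Gamma^\delta,\ z'\notin\mathcal G\}\le Ck^2p/s .
\end{equation}
Let $\mathcal E$ be the set of pairs $(\zeta,\zeta')\in\R^d\times\R^d$ such that
\[
|M(\zeta')-M(\zeta)|>2\eta\quad\text{or}\quad|G(\zeta')-G(\zeta)|>2\eta
\quad\text{or}\quad\zeta'\in\Omega .
\]
By \eqref{MP} and \eqref{Omega}, $\P((Z,Z')\in\mathcal E)\le(2k+8)p$.

Let $z\in\Gamma^\delta\cap\Gamma_i$ and $0<y<s$. Put $\zeta=z+yv_i$ and
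$\zeta'=\beta\zeta+sw$, and suppose that $(\zeta,\zeta')\notin\mathcal E$. Since
$|\zeta-z|\le s$ and $|\zeta'-z'|\le s$, the values of $M$ and $G$ at $z'$ are within
$3\eta$ of their values at $z$. So $z'$ satisfies the conditions on $M$ and $G$ in the
definition of $\mathcal G$. Also $G(\zeta')\le G(z)+3\eta\le u-10\eta$ and
$\zeta'\notin\Omega$, whence $|\Pi_{u-3\eta}(\zeta')|\le H$. The inclusion
$I_{u-2\eta}(z')\subset I_{u-3\eta}(\zeta')$ then gives $|\Pi_{u-2\eta}(z')|\le H+s$. Thus
$z'\in\mathcal G$.

Consequently, on the set in \eqref{bad} we have $(\zeta,\zeta')\in\mathcal E$ for every
$y\in(0,s)$. For fixed $w$, apply Lemma \ref{lem4} to
$g(\zeta)=1_{\mathcal E}(\zeta,\beta\zeta+sw)$, and then integrate over $w$. Since
$\int_0^se^{-uy-y^2/2}dy\ge s/2$, we obtain \eqref{bad}.

\underline{Step 3: conditional integration by parts.} Put
$V(z')=1_{\mathcal G}(z')\,\Pi_{u-2\eta}(z')$, so that $|V|\le(H+1)1_{\mathcal G}$. Let
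$i(z)=i$ for $z\in\Gamma_i$. Given $Z'=z'$, the law of $Z$ is
$N(\beta z',s^2\mathrm{Id})$. Apply the divergence theorem on $B$ to the constant vector
$V(z')$ multiplied by this conditional density, and integrate over $z'$ with respect to
$\gamma$. This yields
\begin{equation}\label{ibp}
\int\ip{V(z')}{v_{i(z)}}\,d\omega=-\frac1s\,\E\big[\ip{V(Z')}{W'};Z\in B\big]
\le\frac{(H+1)\gamma(\mathcal G)}{s}.
\end{equation}
For $z\in\Gamma_i$ we have $x_i(z')=\beta u+sx_i(w)$. Hence the set where
$x_{i(z)}(z')\le u-2\eta$ has $\omega$-measure at most $p\,\sigma(\Gamma)$. On this set
the integrand in \eqref{ibp} is at least $-(H+1)$. Elsewhere $i(z)\in I_{u-2\eta}(z')$,
so the integrand equals $1_{\mathcal G}(z')x_{i(z)}(z')\ge\frac u2\,1_{\mathcal G}(z')$.
Together with \eqref{bad}, this gives
\[
\frac u2\Big(\sigma(\Gamma^\delta)-\frac{Ck^2p}{s}-p\,\sigma(\Gamma)\Big)
-(H+1)p\,\sigma(\Gamma)\le\frac{C(H+1)u\delta}{s}.
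\]
By \eqref{linear}, $\sigma(\Gamma)\le2eku$. Since $u\le1/s$ and $H+1\le C\sqrt k/s$, we
conclude that
\[
\sigma(\Gamma^\delta)\le C\Big(\frac{\sqrt k\,\delta}{s^2}+\frac{k^2p}{s}\Big)
\le\frac{C\sqrt k\,\log k}{\delta}.
\]
The lemma is proved. \qed

\medskip
In Theorems \ref{th1}--\ref{th3} we may assume that the covariance matrix is nonsingular.
Indeed, add independent $N(0,\varepsilon^2)$ variables to the coordinates, and in Theorem
\ref{th2} divide by $\sqrt{1+\varepsilon^2}$. The hypotheses are preserved. Bounds for the
probabilities of open intervals pass to the limit $\varepsilon\to0$, and they imply
absolute continuity with the stated density bounds. We therefore write
$X_i=\E X_i+x_i(Z)$ with linearly independent $v_i$.

\medskip
\noindent\textbf{Proof of Theorem \ref{th1}.}~~By case (i) of Lemma \ref{lem3},
\begin{equation}\label{dilation}
\sum_{i=1}^nr_i\,\partial_iF(r)\le20\sqrt k\,\ell\qquad\text{for all }r\in\R^n .
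\end{equation}
Since $\P(M_{n,k}\le u)=F(u,\ldots,u)$, the left side at $r=(u,\ldots,u)$ equals
$uf_{n,k}(u)$. The second assertion follows on integrating $f_{n,k}$ from $y_1^{1/t}$ to
$y_2^{1/t}$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th2}.}~~For $u\le1$ use \eqref{linear}. Let
$u\ge1$. If $u\le\sqrt\ell/k$, then \eqref{linear} gives $f_{n,k}(u)\le2e\sqrt\ell$. If
$u\ge\sqrt\ell$, or if $k>n/2$ (so that $\ell\le2$), then Theorem \ref{th1} gives
$f_{n,k}(u)\le C\sqrt{k\ell}$. These cases cover $k=1$, so we may assume
\eqref{standing}.

Let $\delta_j=2^j\ell^{-1/2}$, and let $j_0\ge0$ be the largest $j$ with
$\delta_j\le1/u$. The set in Lemma \ref{lem5} and the sets $\Gamma^{\delta_j}$,
$0\le j\le j_0$, cover $\Gamma$. By Lemmas \ref{lem5} and \ref{lem6},
\[
f_{n,k}(u)=\sigma(\Gamma)\le C\sqrt{k\ell}\,\log k\,\Big(1+\sum_{j\ge0}2^{-j}\Big),
\]
as required. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th3}.}~~With $r_i=u-\E X_i$, we have
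$f_{n,k}(u)=\sum_i\partial_iF(r)$. Part (1) is \eqref{key} in case (ii).

For part (2), $|v_i|\ge1$ gives $f_{n,k}(u)\le\sigma(\Gamma)$. For $b\ge1$ and
$\rho\in\R$ we have $1\le\rho/b+bR(\rho)$. This is clear for $\rho\ge b$. For $\rho<b$ it
follows from \eqref{mills} and the inequality $(b-\rho)(1+\rho)\le b^2$. The left side of
\eqref{dilation} equals $\sum_i\rho_i\sigma(\Gamma_i)$. Combining it with \eqref{crude},
we get
\[
\sigma(\Gamma)\le\frac{20\sqrt k\,\ell}{b}+ekb .
\]
The choice $b=1+3k^{-1/4}\sqrt\ell$ completes the proof. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th4}.}~~(1) Let $\Phi$ and $\phi$ be the standard
normal distribution function and density, and choose $u$ with $1-\Phi(u)=k/n$. Then
$u>0.6$, and \eqref{mills} gives $k/n\ge\phi(u)/(1+u)$. Hence $u^2\ge c\ell$. By
Stirling's formula and the inequality $\phi(u)\ge u(1-\Phi(u))$,
\[
f_{n,k}(u)=\frac{k\,\phi(u)}{1-\Phi(u)}\binom nk\Big(\frac kn\Big)^k
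\Big(1-\frac kn\Big)^{n-k}\ge cu\sqrt k .
\]
Both assertions follow.

(2) Let $m=2k-1$, and let $Z_0,Z_1,Z_2$ be independent standard normal variables. Put
\[
X_j=Z_1\cos\frac{2\pi j}{m}+Z_2\sin\frac{2\pi j}{m}\quad(j\le m),\qquad
X_j=Z_0\quad(m<j\le n),
\]
and $L=\sqrt{Z_1^2+Z_2^2}\,\sin(\pi/(2m))$. An open arc of length $\pi-\pi/m$ contains at
most $k-1$ of $m$ equally spaced points on the unit circle. So at most $k-1$ of
$X_1,\ldots,X_m$ exceed $L$, and at most $k-1$ of them are below $-L$. On the event
$\{Z_1^2+Z_2^2\le4,\ Z_0<-4\}$ we therefore have $|M_{n,k}|\le L\le\pi/m$. The probability
of this event is a positive absolute constant, so $\|f_{n,k}\|_\infty\ge ck$. \qed

\end{document}
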